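# COMPOSING DRIFT: CAUSAL INFERENCE FOR GENERATED TREATMENTS WHEN EVERY TOKEN MAY HAVE DRIFTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generated treatment consists of many random token choices, and a lost production state can bias all of them. Suppose historical log-odds at each of $T$ tokens differ from known replay log-odds by at most $\gamma\le1$, and outcomes are bounded. Bounding each text separately can leave constant ambiguity once $\gamma T$ is of order one. We determine how drift composes when one hidden state drives the whole generator. The answer is a *composition index*: a linear charge for steering a target generator away from replay, plus a square-root charge for its non-greedy tokens. When logged and replayed token laws agree and the outcome's conditional spread is bounded below, this index gives the width of the sharp latent identified interval up to constants. The constants do not depend on length, vocabulary, or either generator. For single responses, without those two conditions, minimax absolute error equals the index plus the zero-drift error, up to universal constants. With $n\ge2$ logs it is therefore at most a constant times the zero-drift error plus $\gamma\sqrt{T\log n}$, for every target. We also prove a central limit theorem for single-response sharp bounds when $\gamma=O(T^{-1/2})$. If logs agree with replay, steering cost vanishes, and the outcome law and accumulated drift variance are constant on the target's support, the endpoints approach probit shifts of the outcome distribution.

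## 1 INTRODUCTION

How much causal information survives when every token of an answer was drawn from a slightly different law than the one available today? Consider a tutor whose logs contain answers and later test scores. Its generator read a retrieval state that has since been deleted, and that state may also predict the scores. An analyst has the current model's token probabilities and a bound on their log-odds discrepancy from the historical ones. She wants to know what would happen if the tutor gave more detailed answers.

DRIFT (Anonymous, 2027) studies lost provenance for one binary choice between saved candidates. It shows that replay alone cannot identify the effect, and it turns a log-odds bridge into causal bounds. These bounds are sharp for a *marginal* model in which arm weights vary separately. The paper leaves open larger slates and the gain from requiring a shared latent state.

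Both questions become central when the lost mechanism is the generator itself. The slate then contains every possible text, and a token radius $\gamma$ gives a text radius of order $\gamma T$. Drift can indeed accumulate this fast along any chosen text. It cannot do so along most texts at once, because each next-token distribution sums to one. The marginal model discards this constraint.

We work with the latent model throughout, with outcomes in $[0,1]$ and token radii at most one. There are three results.

1. **A two-sided composition law.** For logs that match replay and outcomes with conditional spread bounded below, one explicit index determines the sharp width up to constants. This holds for every generator and target, including multi-turn interactions. The marginal relaxation can be wider by a factor of order $\sqrt T$ (Section 3).

2. **The minimax error for every generator and target.** For single responses, the index plus the zero-drift rate determines the minimax error at every sample size, up to universal constants. A truncated replay-weighted average attains it without estimating the historical generator (Section 4).

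3. **Gaussian limits of sharp bounds.** For single responses with small token radii, bounded drift variance, and small steering cost, we give inner and outer probit bounds with a convergence rate. They match when logs agree with replay and the outcome law and drift variance are constant on each target's support. They also give the exact limiting minimax error when that variance concentrates and sampling error vanishes (Section 5).

Appendix A contains all proofs.

## 2 RELATED WORK

**Generated treatments and provenance.** Athey et al. (2026) identify content effects from logged relative probabilities or from replay of the original algorithm. DRIFT allows that algorithm to have changed. We impose its bridge at each token and evaluate specified target generators.

**Sequential sensitivity analysis.** Odds restrictions go back to Rosenbaum (2002) and Tan (2006), and Dorn & Guo (2023) give sharp one-step bounds. Namkoong et al. (2020) show how fragile evaluation becomes when many decisions are confounded. Other work restricts the memory of confounders (Kallus & Zhou, 2020; Kausik et al., 2022; Bruns-Smith & Zhou, 2023). Tan (2023) represents sharp bounds for static treatment sequences by convex programs, with restrictions placed on each sequence's counterfactuals. Shen et al. (2026) characterize bounds for time-varying incremental interventions, presented for two periods. We require one latent generator, allow it unrestricted memory, and determine the order of the resulting width for each stochastic target.

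**Composition and martingale variation.** Square-root composition is familiar in differential privacy (Dwork et al., 2010). Our bridge is a bounded-range condition (Dong et al., 2020). When the target equals replay, our Gaussian outer bound is a version of the central limit phenomenon of Dong et al. (2022). The causal problem additionally requires arbitrary targets, and extremal models that reproduce a prescribed observed law exactly. The probit shift is Wang's (2000) transform. Our entropy bound on steering cost follows the argument for martingale variation in Neyman (2013).

**Minimax evaluation.** Ma et al. (2022) determine the minimax rate for bandit evaluation with a known logging policy. That rate is the zero-drift term below. We rederive it in the form needed for absolute loss.

## 3 TOKEN-LEVEL PROVENANCE AND THE COMPOSITION LAW

One index controls sharp causal ambiguity from both sides (Theorem 3.1). It also measures what is lost by bounding texts separately (Corollary 3.2).

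A trace consists of a history $H=(X_1,A_1,\dots,X_T,A_T)$ and an outcome $Y\in[0,1]$. Here $A_t$ is a token and $X_t$ is a prompt, user reply, tool output, or empty input. All alphabets are finite, and shorter texts are padded. Write $H_t=(X_1,A_1,\dots,X_t)$.

A *model* has a hidden state $U$ with an arbitrary distribution. Inputs and the outcome may depend arbitrarily on $U$ and the past. Token $A_t$ is drawn from $p_t(\cdot\mid H_t,U)$. Hidden states that evolve over time are included by placing their innovations in $U$.

The replay probabilities $q_t(\cdot\mid H_t)$ are known. The *bridge* requires $p_t$ and $q_t$ to have the same support and, for all $a,a'$ in that support,

$$
\left|\log\frac{p_t(a)}{p_t(a')}-\log\frac{q_t(a)}{q_t(a')}\right|\le\gamma_t,
\qquad \gamma_t=\gamma_t(H_t)\in[0,1]. \tag{1}
$$

For one binary token this is DRIFT's bridge.

A *target* is a generator $\pi_t(\cdot\mid H_t)$ supported within $q_t$. Its value $\mu(\pi)$ is the mean outcome after every $p_t$ is replaced by $\pi_t$. A model is *compatible* with an observed law $P$ if it satisfies (1) and induces $P$. The sharp identified set $\mathcal I(P,\pi)$ collects the values of compatible models. It is an interval, because models can be mixed.

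Call $P$ *calibrated* if $P(A_t=\cdot\mid H_t)=q_t$ for all $t$. In that case no comparison of logs with replay can reveal drift. Let $G$ be the law obtained from $P$ by substituting $\pi_t$ for its token kernels. Then $\mathbb E_GY$ is the value computed by ignoring $U$.

Fix a most probable token $a_t^*$ of $q_t$, and put

$$
d_t=\mathrm{TV}(\pi_t,q_t),\qquad J_t=\mathbf 1\{A_t\ne a_t^*\}.
$$

Define the *steering cost* $D$, the *fluctuation cost* $S$, and the *composition index* $\Delta$ by

$$
D=\sum_{t=1}^T\gamma_td_t,\qquad
S=\Big(\sum_{t=1}^T\gamma_t^2J_t\Big)^{1/2},\qquad
\Delta=\mathbb E_G\min\{1,D+S\}. \tag{2}
$$

**Theorem 3.1 (Composition law).** *There is a universal constant $C$ such that, for every calibrated $P$ and every target $\pi$,*

$$
\sup_{\mu\in\mathcal I(P,\pi)}|\mu-\mathbb E_GY|\le C\Delta .
$$

*If also $\min_c\mathbb E_P(|Y-c|\mid H)\ge\nu$ almost surely, then*

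$$
\frac{\nu}{134}\,\Delta\le\operatorname{length}\mathcal I(P,\pi)\le2C\Delta .
$$

Drift thus accumulates linearly only to the extent that the target departs from replay. The remainder accumulates as a square root over non-greedy tokens. For a binary outcome, the spread condition says that conditional success probabilities lie in $[\nu,1-\nu]$. If $\gamma_t\le\gamma$, the Pinsker and Cauchy–Schwarz inequalities give

$$
\Delta\le\gamma\sqrt T\,\big\{1+\sqrt{\mathrm{KL}(G\|P)/2}\big\}.
$$

Exact calibration can be relaxed. Suppose $\gamma_t\le2/3$ and the logged token law $\widetilde q_t$ is within radius $\gamma_t/2$ of $q_t$. The bridge (1) then lies between the bridges of radii $\gamma_t/2$ and $3\gamma_t/2$ around $\widetilde q_t$. The theorem therefore holds, with other constants, after computing $\Delta$ from $\widetilde q_t$.

The remaining results concern a *single response*. There are no inputs, and $H=A=(A_1,\dots,A_T)$. A prompt can be included as a first token with $\gamma_1=0$. We write $q(a)$ and $\pi(a)$ for probabilities of complete texts. The index $\Delta=\mathbb E_\pi\min\{1,D+S\}$ can then be computed by simulation, without historical data.

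**Corollary 3.2 (Separation of marginal and latent bounds).** *Let replay and logs both consist of $T$ independent fair binary tokens, let $\gamma_t=\gamma$, and let the observed outcome be an independent fair coin. For the target with iid $\mathrm{Bernoulli}(1/2+d)$ tokens, $0\le d\le1/2$,*

$$
\operatorname{length}\mathcal I(P,\pi)\asymp\min\{1,\gamma(\sqrt T+Td)\}.
$$

*Averaging valid intervals for the individual texts gives width at least $c\min\{1,\gamma T\}$ for every $d$. All constants are universal.*

At $d=0$ and $\gamma=T^{-3/4}$, the latent interval shrinks to a point while the textwise interval does not. This happens even if each text's interval is sharp.

## 4 INFERENCE WITH HISTORICAL LOGS AND REPLAY PROBABILITIES

The index also determines the statistical price of lost provenance (Theorem 4.1). This section assumes neither calibration nor outcome spread.

We observe $n$ iid pairs $(A_i,Y_i)$. Define

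$$
\mathfrak R_n=\inf_{\widehat\mu}\ \sup_{\text{models satisfying (1)}}\mathbb E|\widehat\mu-\mu(\pi)|.
$$

Let $\rho(a)=\pi(a)/q(a)$. If $nq(\rho>0)>1$, define $M>0$ and $r_n$ by

$$
n\,\mathbb E_q\big[\min\{1,\rho/M\}^2\big]=1,\qquad r_n=\mathbb E_\pi\min\{1,\rho/M\}. \tag{3}
$$

Otherwise set $M=0$ and $r_n=1$.

**Theorem 4.1 (Minimax error under token drift).** *There are universal constants $c,C>0$ such that, for every single-response replay generator, target, choice of radii in (1), and $n\ge1$,*

$$
c(r_n+\Delta)\le\mathfrak R_n\le C(r_n+\Delta).
$$

*The upper bound is attained by*

$$
\widehat\mu=\frac1n\sum_{i=1}^n\min\{\rho(A_i),M\}\,\mathbf 1\{D(A_i)\le1\}\,Y_i. \tag{4}
$$

Setting all radii to zero shows that $r_n$ is the rate with exact provenance. Along any sequence of problems, uniformly consistent evaluation is possible exactly when $r_n\to0$ and $D+S\to0$ in target probability.

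Corollary 3.2 shows that some targets do pay $\gamma T$. The next result shows that, when $T\gg\log n$, such a cost can arise only if sampling error is already of comparable size.

**Corollary 4.2 (A square-root bound for all targets).** *For single responses with $\gamma_t\le\gamma\le1$ and $n\ge2$, every target satisfies*

$$
\mathfrak R_n\le C\big\{r_n+\gamma\sqrt{T\log n}\big\}.
$$

*If $\log n\le2T$, some instance with $\gamma_t=\gamma$ has $r_n\le n^{-1/4}$ and $\mathfrak R_n\ge c\min\{1,\gamma\sqrt{T\log n}\}$. The constants are universal.*

## 5 GAUSSIAN LIMITS OF SHARP BOUNDS

When $\gamma$ is of order $T^{-1/2}$, ambiguity can be of constant size, and constants matter. We now determine them for targets with small steering cost.

Define the drift variance of a text by

$$
\sigma(A)^2=\sum_{t=1}^T\gamma_t^2b_t,\qquad b_t=\max_Bq_t(B)\{1-q_t(B)\},
$$

where $B$ ranges over sets of tokens. In particular, $\sigma(A)\le\gamma\sqrt T/2$ when $\gamma_t\le\gamma$. For real $\sigma$ and a distribution function $F$ on $[0,1]$, put

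$$
g_\sigma(m)=\Phi\{\Phi^{-1}(m)+\sigma\},\qquad
\Psi_\sigma(F)=\int_0^1g_\sigma\{1-F(y)\}\,dy,
$$

where $\Phi$ is the standard normal distribution function. Let $F_a$ be the observed law of $Y$ given $A=a$. Let $\mu(a)$ be the causal mean of text $a$, and let $\mathbb Q$ be the model's law under the target.

**Theorem 5.1 (Gaussian composition).** *Consider single responses with $\gamma_t\le\gamma\in(0,1]$ and $\sigma(a)\le\bar\sigma$ for every text. Put*

$$
\varepsilon(\pi)=\gamma\log(e/\gamma)+\mathbb E_\pi D.
$$

*The following statements hold with $C$ depending only on $\bar\sigma$.*

*(i) **Outer bound.** For every model satisfying (1), target $\pi$, $\sigma\in[0,\bar\sigma]$, and event $E$ determined by $(A,Y)$,*

$$
\mathbb Q(E)\le g_\sigma\big(\min\{1,\mathbb E_P[\rho\mathbf 1_E]\}\big)+\pi\{\sigma(A)>\sigma\}+C\varepsilon(\pi).
$$

*(ii) **Attainment.** For every calibrated $P$ and every choice of signs $\theta(a)\in\{-1,1\}$, one compatible model satisfies, for all targets $\pi$ simultaneously,*

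$$
\mathbb E_\pi\big|\mu(A)-\Psi_{\theta(A)\sigma(A)}(F_A)\big|\le C\varepsilon(\pi).
$$

Part (i) uses only replay weights and observed outcomes. Part (ii) lets different texts move in opposite directions, so it applies to contrasts.

**Corollary 5.2 (Sharp joint bounds).** *In the setting of Theorem 5.1, let $P$ be calibrated and let $\pi^1,\dots,\pi^k$ have disjoint supports. Put $F_j=\sum_a\pi^j(a)F_a$. Suppose $\sigma_j\in[0,\bar\sigma]$ and $\pi^j\{|\sigma(A)-\sigma_j|>\delta\}\le\delta$ for each $j$. Then every compatible vector $(\mu(\pi^j))_j$ is within $C\{\delta+\max_j\varepsilon(\pi^j)\}$, in maximum norm, of*

$$
\prod_{j=1}^k\big[\Psi_{-\sigma_j}(F_j),\ \Psi_{\sigma_j}(F_j)\big]. \tag{5}
$$

*If $F_a=F_j$ on the support of each $\pi^j$, every point of (5) is also within that distance of a compatible vector.*

For example, let a fair first token choose a short or a long answer. Suppose the two styles use $T_0$ and $T_1$ fair binary tokens in total, each with radius $\gamma$. Suppose logs are calibrated and binary outcomes have success probabilities $m_0,m_1\in(0,1)$ that depend only on style. For bounded $\sigma_j=\gamma\sqrt{T_j}/2$, the sharp long-minus-short interval is

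$$
\big[g_{-\sigma_1}(m_1)-g_{\sigma_0}(m_0),\ \ g_{\sigma_1}(m_1)-g_{-\sigma_0}(m_0)\big]
$$

up to $O\{\gamma\log(e/\gamma)\}$. The displayed interval excludes zero exactly when $|\Phi^{-1}(m_1)-\Phi^{-1}(m_0)|>\sigma_0+\sigma_1$.

More generally, let $\pi=q(\cdot\mid\mathcal C)$ condition replay on a feature, and let $V_t=q(\mathcal C\mid A_1,\dots,A_t)$ be its running forecast. Bayes' rule gives

$$
\mathbb E_\pi D=\frac1{2q(\mathcal C)}\sum_t\mathbb E_q\big[\gamma_t|V_t-V_{t-1}|\big].
$$

The expected variation of any such forecast is at most $\sqrt T/2$. For $\gamma=O(T^{-1/2})$ and $q(\mathcal C)$ bounded below, $\varepsilon(\pi)$ therefore vanishes whenever that variation is $o(\sqrt T)$.

The steering term cannot be dropped in general. In Corollary 3.2, take $\gamma=T^{-3/4}$ and $d=xT^{-1/4}$ with $0<x\le1/2$. Then $\sigma(A)\to0$, while the width has order $x=\mathbb E_\pi D$.

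**Corollary 5.3 (Exact limiting minimax error).** *Consider a sequence of problems as in Theorem 5.1, with $\bar\sigma$ fixed. If $\varepsilon(\pi)\to0$, $r_n\to0$, and $\sigma(A)\to\sigma$ in target probability, then*

$$
\mathfrak R_n\longrightarrow\Phi(\sigma)-\tfrac12.
$$

*The limit is attained by shrinking a truncated replay-weighted estimate toward $1/2$ by the factor $e^{-\sigma^2/2}$.*

## 6 DISCUSSION AND CONCLUSION

Requiring a shared latent state changes the order of causal ambiguity for generated treatments. Under the conditions of Theorem 3.1, the relevant quantities are how far the target steers the generator and how often it leaves the greedy token. For weakly steered single responses, Section 5 reduces the analysis to a shift on the probit scale.

The bridge remains an assumption that needs historical evidence, and we treat replay probabilities as exact. Our targets are specified generators. A contrast averaged over the lost generator's own candidate pairs is a different estimand. The universal constants are not optimized. Exact endpoints remain open when steering and fluctuation costs are both of constant order, although Theorems 3.1 and 4.1 still give the order of the width and the risk there.

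## A PROOFS OF THE MAIN RESULTS

Write $\mathbb P$ and $\mathbb Q$ for the historical and target laws of $(U,H,Y)$. Put

$$
\xi_t(a)=\frac{p_t(a)}{q_t(a)}-1,\qquad L_t=\prod_{k\le t}\{1+\xi_k(A_k)\},\qquad L=L_T.
$$

Let $D_t$ and $S_t$ be the quantities in (2) computed through token $t$. Under $\mathbb Q$ we use the filtration $\mathcal F_{t-1}=\sigma(U,H_t)$, with $H_{T+1}=H$, and write $\mathbb E_{t-1}$ for conditional expectation. Thus $D_t$ is predictable. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum on the support of $q_t$.

### A.1 Preliminary facts

**Lemma A.1 (Bridge geometry).** *Under (1), $\mathbb E_{q_t}\xi_t=0$ and*

$$
e^{-\gamma_t}\le1+\xi_t\le e^{\gamma_t},\qquad
\operatorname{osc}\xi_t\le e^{\gamma_t}-1\le2\gamma_t,
$$

$$
|\mathbb E_{\pi_t}\xi_t|\le2\gamma_td_t,\qquad
\mathbb E_{q_t}\xi_t^2\le(e^{\gamma_t}-1)^2b_t.
$$

*In particular, $L_te^{-2D_t}$ is a $\mathbb Q$-supermartingale. Conversely, if $\mathbb E_{q_t}\xi=0$ and $\operatorname{osc}\xi\le1-e^{-\gamma_t}$, then $q_t(1+\xi)$ satisfies (1).*

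*Proof.* The first two bounds follow from

$$
\min(1+\xi_t)\le1\le\max(1+\xi_t)\le e^{\gamma_t}\min(1+\xi_t).
$$

Changing $q_t$ to $\pi_t$ changes an expectation by at most $d_t$ times the oscillation. This gives the third bound and the supermartingale. Variance is convex, so over functions with values in a fixed interval it is maximized by one taking only the endpoint values. This gives the fourth bound.

For the converse, put $o=\operatorname{osc}\xi$. Then $\min\xi\ge-o$, so $\max(1+\xi)/\min(1+\xi)\le1/(1-o)\le e^{\gamma_t}$. □

The next lemma is a case of the inequalities of Davis (1970) and Lépingle (1978). We give a direct proof.

**Lemma A.2 (Sparse martingale increments).** *Let $\beta_t\ge0$ be bounded and predictable. Let $J_t\in\{0,1\}$ and $z_t$ be adapted, with $|z_t|\le\beta_tJ_t$. Then*

$$
\mathbb E\Big|\sum_t(z_t-\mathbb E_{t-1}z_t)\Big|\le6\,\mathbb E\Big(\sum_t\beta_t^2J_t\Big)^{1/2}.
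$$

*Proof.* Let $W_t$ be the martingale on the left, let $N_t=(\sum_{k\le t}\beta_k^2J_k)^{1/2}$, and put $\psi(w,N)=(w^2+N^2)^{1/2}$. The function $\psi$ is 1-Lipschitz in each argument, and $\psi_{ww}\le1/N$.

If $\beta_t>N_{t-1}$, then $\beta_tJ_t\le(1+\sqrt2)(N_t-N_{t-1})$. Hence

$$
\mathbb E_{t-1}|W_t-W_{t-1}|\le5\,\mathbb E_{t-1}(N_t-N_{t-1}).
$$

If $0<\beta_t\le N_{t-1}$, then $\beta_t^2J_t\le(1+\sqrt2)N_{t-1}(N_t-N_{t-1})$. Taylor's theorem gives

$$
\mathbb E_{t-1}\psi(W_t,N_{t-1})-\psi(W_{t-1},N_{t-1})
\le\frac{\mathbb E_{t-1}\beta_t^2J_t}{2N_{t-1}}\le2\,\mathbb E_{t-1}(N_t-N_{t-1}).
$$

If $\beta_t=0$, nothing changes. Updating the second argument costs at most $N_t-N_{t-1}$. Summation yields $\mathbb E|W_T|\le\mathbb E\psi(W_T,N_T)\le6\,\mathbb EN_T$. □

**Lemma A.3 (Stopped likelihood ratio).** *Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $|L_t-1|>1/2$, $S_t>1$, or $D_{t+1}>1$. Set $\tau=T$ if there is none. Put $u_t=\min\{1,D_t+S_t\}$ and $u^*=u_{(\tau+1)\wedge T}$. Then*

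$$
\mathbb E_{\mathbb Q}|L_\tau-1|\le54\,\mathbb E_{\mathbb Q}u^*,\qquad
\mathbb Q(\tau<T)\le109\,\mathbb E_{\mathbb Q}u^*.
$$

*Proof.* The time $\tau$ is a stopping time. We have $D_\tau\le1$ and $S_\tau\le\sqrt2$, so $D_\tau+S_\tau\le3u^*$. Also $L_{t-1}\le3/2$ for $t\le\tau$. Set

$$
z_t=\mathbf 1\{t\le\tau\}L_{t-1}\{\xi_t(A_t)-\xi_t(a_t^*)\}.
$$

Then $|z_t|\le3\gamma_t\mathbf 1\{t\le\tau\}J_t$, and

$$
L_\tau-1=\sum_{t\le\tau}L_{t-1}\mathbb E_{\pi_t}\xi_t+\sum_t(z_t-\mathbb E_{t-1}z_t).
$$

Lemmas A.1 and A.2 bound its expected absolute value by $3\,\mathbb ED_\tau+18\,\mathbb ES_\tau\le54\,\mathbb Eu^*$. On $\{\tau<T\}$, either $|L_\tau-1|>1/2$ or $u^*=1$. Markov's inequality gives the second claim. □

### A.2 The composition law

**Proof of Theorem 3.1.**

*Upper bound.* Calibration gives $\mathbb E_{\mathbb Q}[L_t\phi]=\mathbb E_G\phi$ for every function $\phi$ of $(H_t,A_t)$, since both sides equal $\mathbb E_P[\phi\prod_{k\le t}\pi_k(A_k)/q_k(A_k)]$. Likewise $\mathbb E_{\mathbb Q}L=1$ and $\mathbb E_{\mathbb Q}[LY]=\mathbb E_GY$. Therefore

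$$
|\mu(\pi)-\mathbb E_GY|\le\mathbb E_{\mathbb Q}(1-L)_+
\le\mathbb E_{\mathbb Q}|L_\tau-1|+\mathbb Q(\tau<T)\le163\,\mathbb E_{\mathbb Q}u^*.
$$

It remains to pass from $\mathbb Q$ to $G$. For $t\le(\tau+1)\wedge T$ we have $L_t\ge1/(2e^2)$. The increments of $u_t$ are nonnegative and observable, so

$$
\mathbb E_{\mathbb Q}u^*\le2e^2\sum_t\mathbb E_{\mathbb Q}[L_t(u_t-u_{t-1})]=2e^2\,\mathbb E_Gu_T=2e^2\Delta.
$$

*A family of compatible models.* We realize a prescribed posterior process, following the splitting idea of Aumann & Maschler (1995). Let $U$ consist of a fair bit $Z$ and independent fair signs $\omega_1,\dots,\omega_T$. Draw inputs from their observed kernels, ignoring $U$.

Choose functions $\eta_t$ of the next token, depending on $(H_t,\omega)$, with $q_t$-mean zero and oscillation at most one. Start from $x_0=1/2$ and set

$$
x_t=x_{t-1}+\tfrac18\gamma_t\eta_t(A_t)\,\mathbf 1\{|x_{t-1}-\tfrac12|<\tfrac14\}.
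$$

Writing $x_t(a)$ for the value when $A_t=a$, define

$$
p_t(a)=q_t(a)\frac{x_t(a)}{x_{t-1}}\quad\text{if }Z=1,\qquad
p_t(a)=q_t(a)\frac{1-x_t(a)}{1-x_{t-1}}\quad\text{if }Z=0.
$$

In both cases $\xi_t$ is centered and $\operatorname{osc}\xi_t\le\gamma_t/2\le1-e^{-\gamma_t}$. So (1) holds. The likelihood ratios telescope to $2x_T$ and $2(1-x_T)$, whose average is one. Thus $H$ has its observed law, and $\mathbb P(Z=1\mid H,\omega)=x_T$.

Split the observed law $F$ of $Y$ given $H$ at a median, as $F=(F^++F^-)/2$. The means of the upper half $F^+$ and lower half $F^-$ differ by $2\min_c\mathbb E_P(|Y-c|\mid H)\ge2\nu$. Given $(U,H)$, draw $Y$ from the probability law

$$
F+\tfrac12\theta\,(Z-x_T)(F^+-F^-),\qquad\theta=\pm\operatorname{sign}(\tfrac12-x_T).
$$

Its posterior average is $F$, so either choice of sign gives a compatible model. Under the target, $H$ has its law under $G$ and is independent of $U$. Comparing the two signs shows that

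$$
\operatorname{length}\mathcal I(P,\pi)\ge2\nu m,\qquad m=\mathbb E_{\mathbb Q}|x_T-\tfrac12|. \tag{6}
$$

*Steering cost.* Take $\eta_t=\mathbf 1_{B_t}-q_t(B_t)$ with $B_t=\{\pi_t>q_t\}$. Its $\pi_t$-mean is $d_t$. Let $E=\{|x_T-1/2|\ge1/4\}$. Outside $E$ the walk is never frozen. Hence

$$
m\ge\mathbb E_{\mathbb Q}(x_T-\tfrac12)\ge\tfrac18\mathbb E_{\mathbb Q}[D\mathbf 1_{E^c}],\qquad m\ge\tfrac14\mathbb Q(E).
$$

This choice has $\mathbb E_G\min\{1,D\}\le12m$.

*Fluctuation cost.* If $q_t(a_t^*)\ge1/3$, let $B_t$ contain all tokens except $a_t^*$. Otherwise every atom is below $1/3$, and we can choose $B_t$ with mass in $[1/3,2/3]$. Take $\eta_t=\omega_t\{\mathbf 1_{B_t}-q_t(B_t)\}$. In both cases $|\eta_t(A_t)|\ge J_t/3$.

Fix $H$. Without freezing, $x_T-1/2$ is a Rademacher sum with standard deviation at least $S/24$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its absolute value is at least $S/48$ with probability at least $3/16$. The frozen walk either equals this sum or has absolute value at least $1/4$. This choice therefore has $\mathbb E_G\min\{1,S\}\le256m$.

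One of the two choices has $m\ge\Delta/268$, and (6) completes the proof. □

**Proof of Corollary 3.2.** Here $\nu=1/2$, $D=\gamma Td$, and $S\le\gamma\sqrt T$. Choose $a_t^*=0$. Then $\sum_tJ_t\ge T/2$ with target probability at least $1/2$. Thus $\Delta\asymp\min\{1,\gamma(\sqrt T+Td)\}$, and Theorem 3.1 applies.

A target concentrated on any one text has $D=\gamma T/2$. By the same theorem, every valid interval for that text has width at least $c\min\{1,\gamma T\}$. Averaging endpoints preserves this lower bound. □

### A.3 Minimax error

**Proof of Theorem 4.1.**

*Upper bound.* The case $M=0$ is immediate, so assume $M>0$. Equation (3) gives

$$
\pi(\rho>M)\le r_n,\qquad \frac Mn=M\,\mathbb E_q\big[\min\{1,\rho/M\}^2\big]\le r_n. \tag{7}
$$

Under $\mathbb Q$ the text has law $\pi$, so $\mathbb E_{\mathbb Q}u^*\le\Delta$ without calibration. The supermartingale of Lemma A.1 gives

$$
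\mathbb E_{\mathbb Q}[L\mathbf 1\{D\le1\}\mid\mathcal F_\tau]\le e^2L_\tau\le3e^3/2.
$$

Splitting on whether $\tau=T$ and using Lemma A.3, we obtain

$$
\mathbb E_{\mathbb Q}\big[|L-1|\,\mathbf 1\{D\le1\}\big]\le C\Delta. \tag{8}
$$

Let $\mathbb P_0$ be the model's law with tokens drawn from $q$. Then $d\mathbb P=L\,d\mathbb P_0$ and $d\mathbb Q=\rho\,d\mathbb P_0$. Let $w$ be the weight in (4), and split each summand as

$$
wY=wY\min\{1,1/L\}+wY(1-1/L)_+.
$$

The second term is nonnegative. Its $\mathbb P$-mean is at most $\mathbb E_{\mathbb Q}[(L-1)_+\mathbf 1\{D\le1\}]$.

The first term has second moment at most $\mathbb E_qw^2\le M^2/n$. Its sample average therefore has standard deviation at most $M/n$. Its mean is $\mathbb E_{\mathbb P_0}[wY\min\{L,1\}]$, which differs from $\mu(\pi)=\mathbb E_{\mathbb P_0}[\rho Y]$ by at most

$$
\pi(\rho>M)+\pi(D>1)+\mathbb E_{\mathbb Q}[(1-L)_+\mathbf 1\{D\le1\}].
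$$

Since $\pi(D>1)\le\Delta$, equations (7) and (8) bound the risk by $2r_n+C\Delta$.

*Lower bound.* Apply Theorem 3.1 to calibrated logs with an independent fair-coin outcome. Compatible models cannot be distinguished at any sample size, so $\mathfrak R_n\ge\Delta/536$.

Next take $p=q$ and $Y\mid A\sim\mathrm{Bernoulli}\{1/2\pm\delta(A)\}$, where $\delta=\frac18\min\{1,\rho/M\}$. If $M=0$, use $\delta=\frac18\mathbf 1\{\rho>0\}$. The two values differ by $r_n/4$. The divergence between the sample laws is at most $18n\,\mathbb E_q\delta^2\le18/64$, so their total variation is at most $3/8$. The two-point testing bound gives $\mathfrak R_n\ge5r_n/64$. □

**Proof of Corollary 4.2.** We may assume $M>0$. The affinity inequality

$$
\sum_a\sqrt{\pi_t(a)q_t(a)}\le\sqrt{1-d_t^2}\le e^{-d_t^2/2}
$$

implies $\mathbb E_\pi[\rho^{-1/2}\exp(\sum_td_t^2/2)]\le1$. For $R=\mathbf 1\{\rho\le n\}\sum_td_t^2$, it follows that $\mathbb E_\pi e^{R/2}\le1+\sqrt n$. Jensen's inequality gives $\mathbb E_\pi R\le2\log(1+\sqrt n)$.

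By (7), $M\le n$ and $\pi(\rho>n)\le r_n$. Cauchy–Schwarz now yields

$$
\Delta\le r_n+\gamma\sqrt T\Big\{1+\sqrt{2\log(1+\sqrt n)}\Big\},
$$

and Theorem 4.1 gives the upper bound.

For the example, take the generators of Corollary 3.2 with $d^2=\log n/(8T)$. Then $\mathbb E_q\rho^2=(1+4d^2)^T\le\sqrt n$. Cauchy–Schwarz in (3) gives $r_n\le(\mathbb E_q\rho^2/n)^{1/2}\le n^{-1/4}$. Finally, $D=\gamma\sqrt{T\log n/8}$, so Theorem 4.1 gives the lower bound. □

### A.4 Gaussian limits

Constants in this subsection depend only on $\bar\sigma$. We use Lindeberg replacement with smoothing by the remaining variance, as in Bolthausen (1982). For a standard normal variable $\zeta$, define

$$
f(s,\ell)=\mathbb E\big(1-\ell e^{\sqrt s\zeta-s/2}\big)_+,\qquad s\ge0,\ \ell>0.
$$

For $s>0$, put $z=(\log\ell-s/2)/\sqrt s$ and $\varphi=\Phi'$. Direct calculation gives

$$
f=\Phi(-z)-\ell\,\Phi(-z-\sqrt s),\qquad
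f_\ell=-\Phi(-z-\sqrt s),\qquad
\ell^2f_{\ell\ell}=2f_s=\frac{\varphi(z)}{\sqrt s}. \tag{9}
$$

Thus $f$ increases in $s$ and is 1-Lipschitz in each of $\sqrt s$ and $\log\ell$. Minimizing a convex function of $\lambda$ gives

$$
\inf_{\lambda>0}\{\lambda m+f(\sigma^2,\lambda)\}=g_\sigma(\min\{1,m\}),\qquad m,\sigma\ge0. \tag{10}
$$

**Lemma A.4 (One Gaussian replacement).** *Let $\mathbb E\xi=0$, $|\xi|\le2\gamma$, $1+\xi\ge1/e$, and $v=\mathbb E\xi^2$. For $\gamma^2\le s\le10(1+\bar\sigma)^2$ and every $\ell>0$,*

$$
\big|\mathbb Ef\{s,\ell(1+\xi)\}-f(s+v,\ell)\big|\le C\gamma\log\frac{s+v}s.
$$

*Proof.* Differentiating (9) gives $|\ell^3f_{\ell\ell\ell}|\le C/s$ and $|f_{ss}|\le C/s^{3/2}$ on any bounded range of $s$. Expand the first term to second order in $\xi$ and the second term to first order in $v$. The leading terms agree by (9).

Since $1+\xi\ge1/e$, the remainders total at most $C\,\mathbb E|\xi|^3/s+Cv^2/s^{3/2}$. This is at most $C\gamma v/s$, because $v\le4\gamma^2$ and $s\ge\gamma^2$. Finally $v/s\le4$, so $v/s\le3\log(1+v/s)$. □

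**Proof of Theorem 5.1(i).** Let $\kappa$ be the last $t\le T$ with $\sum_{k\le t}\gamma_k^2b_k\le\sigma^2$. These sums are predictable and nondecreasing, so $\kappa$ is a stopping time. Put

$$
s_t=\gamma^2+e^{2\gamma}\sigma^2-\sum_{k\le t}(e^{\gamma_k}-1)^2b_k.
$$

Then $s_t\ge\gamma^2$ for $t\le\kappa$.

Fix $\lambda>0$. As a function of $A_t$, the quantity $f(s_t,\lambda L_t)$ has oscillation at most $\gamma_t$. Replacing $\pi_t$ by $q_t$ thus changes its mean by at most $\gamma_td_t$. Under $q_t$, Lemma A.1 bounds the variance of $\xi_t$ by $s_{t-1}-s_t$. Lemma A.4 and monotonicity in $s$ give, on $\{t\le\kappa\}$,

$$
\mathbb E_{t-1}f(s_t,\lambda L_t)\le f(s_{t-1},\lambda L_{t-1})+\gamma_td_t+C\gamma\log(s_{t-1}/s_t).
$$

Sum these inequalities. We have $\sqrt{s_0}-\sigma\le C\gamma$, and

$$
(1-\lambda L)_+\le f(s_\kappa,\lambda L_\kappa)+\mathbf 1\{\kappa<T\}.
$$

Since $\{\kappa<T\}=\{\sigma(A)>\sigma\}$, it follows uniformly in $\lambda$ that

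$$
\mathbb E_{\mathbb Q}(1-\lambda L)_+\le f(\sigma^2,\lambda)+\pi\{\sigma(A)>\sigma\}+C\varepsilon(\pi). \tag{11}
$$

For every event $E$,

$$
\mathbf 1_E\le\lambda L\mathbf 1_E+(1-\lambda L)_+, \tag{12}
$$

and $\mathbb E_{\mathbb Q}[L\mathbf 1_E]=\mathbb E_P[\rho\mathbf 1_E]$. Take expectations, apply (11), and minimize using (10). □

**Proof of Theorem 5.1(ii).**

*The hidden generator.* Let $B_t$ attain $b_t$, and put

$$
c_t(a)=(1-e^{-\gamma_t})\{\mathbf 1_{B_t}(a)-q_t(B_t)\}.
$$

Let $U=(\omega_1,\dots,\omega_T)$ be independent fair signs, and take $p_t=q_t(1+\omega_tc_t)$. Lemma A.1 verifies (1). For a fixed text, $L=\prod_t\{1+\omega_tc_t(A_t)\}$ is a product of independent mean-one factors. The logged text law is therefore exactly $q$.

Put $\widehat\sigma^2=\sum_tc_t(A_t)^2$. For a text with $\widehat\sigma\le\bar\sigma+1$, apply Lemma A.4 to each factor, with $s_t=\gamma^2+\sum_{k>t}c_k(A_k)^2$. The logarithms telescope, and removing the added variance $\gamma^2$ costs at most $2\gamma$. Hence

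$$
\sup_{\lambda>0}\big|\mathbb E_\omega(1-\lambda L)_+-f(\widehat\sigma^2,\lambda)\big|\le C\gamma\log(e/\gamma). \tag{13}
$$

*The outcomes.* Given $A=a$, the historical posterior of $U$ has density $L$ relative to its prior. If $\theta(a)=1$, couple $Y\sim F_a$ with this posterior so that $Y$ and $L$ are oppositely ordered. Conditioning the coupling on $U$ defines an outcome kernel that reproduces $F_a$.

For each $y$ there is a $\lambda>0$ with

$$
\{\lambda L<1\}\subseteq\{Y>y\}\subseteq\{\lambda L\le1\}
$$

almost surely. For this $\lambda$, (12) is an equality. The causal probability of $Y>y$ for text $a$ is therefore

$$
\inf_{\lambda>0}\big[\lambda\{1-F_a(y)\}+\mathbb E_\omega(1-\lambda L)_+\big].
$$

If $\theta(a)=-1$, order $Y$ and $L$ in the same direction and use the events $\{Y\le y\}$. Integrating over $y$, equations (10) and (13) give

$$
|\mu(a)-\Psi_{\theta(a)\widehat\sigma}(F_a)|\le C\gamma\log(e/\gamma)
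\qquad\text{when }\widehat\sigma\le\bar\sigma+1. \tag{14}
$$

*The realized variance.* It remains to compare $\widehat\sigma$ with $\sigma(A)$ under a target $\pi$. Define

$$
W_t=\sum_{k\le t}\{c_k(A_k)^2-\mathbb E_{\pi_k}c_k^2\},\qquad
N_t=\gamma^2+\sum_{k\le t}\gamma_k^2b_k+\gamma D_t.
$$

We have $0\le c_t^2\le\gamma_t^2$ and $(1-\gamma)\gamma_t^2b_t\le\mathbb E_{q_t}c_t^2\le\gamma_t^2b_t$. Consequently

$$
|\widehat\sigma^2-\sigma(A)^2|\le|W_T|+\gamma D+\gamma\sigma(A)^2,\qquad
\mathbb E_{t-1}(W_t-W_{t-1})^2\le\gamma^2(N_t-N_{t-1}).
$$

Since $N_t$ is predictable and nondecreasing,

$$
\mathbb E_\pi\frac{W_T^2}{N_T}
\le\gamma^2\,\mathbb E_\pi\sum_t\frac{N_t-N_{t-1}}{N_t}
\le\gamma^2\log(1+\bar\sigma^2/\gamma^2)+\gamma\,\mathbb E_\pi D.
$$

Adding $\gamma^2+\gamma D$ under both square roots gives

$$
|\widehat\sigma-\sigma(A)|
\le\frac{|\widehat\sigma^2-\sigma(A)^2|}{\sqrt{N_T}}+\sqrt{\gamma^2+\gamma D}
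\le\frac{|W_T|}{\sqrt{N_T}}+2D+\gamma(1+\bar\sigma).
$$

Thus $\mathbb E_\pi|\widehat\sigma-\sigma(A)|\le C\varepsilon(\pi)$. This also bounds the probability that $\widehat\sigma>\bar\sigma+1$. The functional $\Psi_\sigma$ is 1-Lipschitz in $\sigma$ and takes values in $[0,1]$, so (14) proves the claim. The model was constructed without reference to $\pi$. □

**Proof of Corollary 5.2.** For the target $\pi^j$, calibration gives $\mathbb E_P[\rho\mathbf 1\{Y\le y\}]=F_j(y)$. Apply Theorem 5.1(i) with $\sigma=\min\{\sigma_j+\delta,\bar\sigma\}$ to $\{Y>y\}$ and $\{Y\le y\}$. Integration and the Lipschitz property of $\Psi_\sigma$ give the outer inclusion.

For the converse, take $\theta$ constant on each of the disjoint supports. Theorem 5.1(ii) approximates every vertex of (5). Mixtures of these models approximate every other point. □

**Proof of Corollary 5.3.** Apply Corollary 5.2 with one target and an independent fair-coin outcome. The identified interval converges to $[\Phi(-\sigma),\Phi(\sigma)]$. Half its length is a lower bound on risk, so $\liminf\mathfrak R_n\ge\Phi(\sigma)-1/2$.

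For the upper bound, choose $\eta\to0$ slowly enough that $\pi(D>\eta)\to0$. Put $K=\mathbf 1\{D\le\eta\}\min\{1,M/\rho\}$ and $\lambda=e^{-\sigma^2/2}$, and use

$$
\widetilde\mu=\frac12+\frac\lambda n\sum_{i=1}^n\rho(A_i)K(A_i)\big(Y_i-\tfrac12\big).
$$

Equation (7) gives $\pi(K<1)\to0$, and Lemma A.1 gives $\mathbb E_{\mathbb Q}[KL]\le e^{2\eta}$. Since $\rho K\le M$, the variance of $\widetilde\mu$ is at most $(M/n)\,\mathbb E_{\mathbb Q}[KL]\le e^{2\eta}r_n\to0$.

The bias equals $\mathbb E_{\mathbb Q}[(\lambda KL-1)(Y-1/2)]$. Its absolute value is at most

$$
\tfrac12\mathbb E_{\mathbb Q}|\lambda KL-1|
=\mathbb E_{\mathbb Q}(1-\lambda KL)_++\tfrac12\{\lambda\,\mathbb E_{\mathbb Q}[KL]-1\}.
$$

Apply (11) with a threshold that decreases to $\sigma$ slowly enough. Uniformly over models, the last display is at most

$$
f(\sigma^2,\lambda)+\tfrac12(\lambda-1)+o(1).
$$

By (9), $f(\sigma^2,\lambda)=\Phi(\sigma)-\lambda/2$, and this identity also holds at $\sigma=0$. The bound is therefore $\Phi(\sigma)-1/2+o(1)$. □
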